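# On the Cost of Many Tasks: Sublinear-Time $\ell_{1,p}$ Learning of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether multi-task regularization of Gaussian graphical models can save computation. The input, $K$ covariance matrices on $N$ variables, has order $KN^2$ entries. For every $p>1$, at a fixed regularization level and a fixed accuracy per variable, we solve the $\ell_{1,p}$ problem in time $N^2+KN$, up to logarithmic factors. We assume nothing about sparsity, conditioning or similarity of the tasks. For $p=1$, which fits the tasks separately, we prove that order $KN^2$ entries must be read. Both facts follow from upper and lower bounds that hold for every symmetric norm across tasks and are governed by one explicit function of the norm. We also prove that the saving disappears at high accuracy.

## 1 Introduction

Data on the same variables often come from many groups, such as imaging sites, subjects or tumor types. Multi-task structure learning fits one Gaussian graphical model per group and couples the fits through a penalty on corresponding edges. Honorio, Jaakkola and Samaras (2012) studied the $\ell_{1,p}$ penalty and compared its sample requirements with those of separate fits.

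Their algorithm takes $O(KN^3)$ operations per iteration, as separate fits would. They regard the cubic term as natural, because the problem resembles matrix inversion. Even their preprocessing rule for discarding isolated nodes inspects all $K$ covariance matrices. It therefore seems that every task must cost at least $N^2$, whatever the penalty.

We ask the computational version of their question: *is the coupled problem cheaper to solve than $K$ separate problems, and for which penalties?*

Our contributions are as follows. First, we attach to each symmetric penalty an *effective number of tasks* $L$, and we give an approximation algorithm that runs in time $\widetilde O(L(N^2+KN))$. It chooses a shared graph from $\widetilde O(L)$ random tasks, after which each task costs $\widetilde O(LN)$. For the $\ell_{1,p}$ penalty with $p>1$, $L$ is bounded independently of $K$ and $N$. At fixed accuracy and regularization, this is faster than any solver that forms the covariance matrices, by a factor $\min(K,N)$ up to logarithms. Second, we prove unconditional lower bounds of the same form, both on the number of entries read and on the size of the graph. Third, we compare penalties. Group and sparse-group penalties allow sublinear time, whereas separate fits and dirty models do not.

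Section 2 reviews earlier algorithms, and Section 3 sets up the problem. Section 4 states the bounds, Section 5 describes the method, and Section 6 discusses its limits. Proofs are in Appendix A.

## 2 Background

| Notation | Description |
|---|---|
| $\lvert z\rvert_p$ | normalized norm $(\frac1K\sum_k\lvert z_k\rvert^p)^{1/p}$ of $z\in\mathbb R^K$, with $\lvert z\rvert_\infty=\max_k\lvert z_k\rvert$ |
| $[z,u]$ | normalized scalar product $\frac1K\sum_kz_ku_k$ |
| $p'$ | dual exponent, $1/p+1/p'=1$ |
| $\Vert A\Vert_1,\ \Vert A\Vert_\infty,\ \Vert A\Vert_2$ | entrywise $\ell_1$ norm, entrywise $\ell_\infty$ norm, spectral norm |
| $\langle A,B\rangle$ | $\sum_{ij}A_{ij}B_{ij}$ |
| $\mathcal E$ | set of unordered pairs $e=\{i,j\}$ of distinct nodes |
| $E_e$ | matrix with $1/2$ in positions $(i,j)$ and $(j,i)$, and zeros elsewhere |

*Table 1: Notation.*

The graphical lasso minimizes $\langle S,\Omega\rangle-\log\det\Omega+\rho\sum_{i\ne j}|\omega_{ij}|$ over precision matrices $\Omega\succ0$, where $S$ is a sample covariance. Solvers include block coordinate descent (Friedman et al., 2008), smoothing (d'Aspremont et al., 2008), proximal gradient (Guillot et al., 2012) and proximal Newton methods (Hsieh et al., 2014). For several tasks, the method of Danaher et al. (2014) uses $K$ eigendecompositions per iteration. All of these read the whole input.

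Faster methods come with restrictions. Zhang et al. (2018) impose conditions on the thresholded covariance. Honorio and Jaakkola (2013) change the regularizer. The subquadratic bound of Peixoto (2024) rests on a conjecture about nearest-neighbor search. We know of no earlier bound of order $N^2+KN$ for the multi-task problem, nor of a lower bound that separates its penalties.

Our tools have several sources. Combining online learning with sampling gives sublinear algorithms for matrix games (Grigoriadis and Khachiyan, 1995), classification (Clarkson et al., 2012) and semidefinite programs (Garber and Hazan, 2011; see also Brandão et al., 2026). Our diagonal step is modeled on fast solvers for diagonally constrained semidefinite programs (Arora and Kale, 2007; Lee and Padmanabhan, 2020). The use of Grothendieck's inequality to control sampling error follows Guédon and Vershynin (2016). Approximating a symmetric norm through level sets appears in Błasiok et al. (2017). Our online regularizer is a signed entropy in the spirit of Ghai et al. (2020).

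## 3 Preliminaries

Let $N\ge2$. For each task $k$, let $S^{(k)}\succeq0$ be an $N\times N$ matrix with diagonal entries in $(0,1]$. Let $\|\cdot\|$ be a *symmetric norm* on $\mathbb R^K$, that is, one invariant under permutations and sign changes, scaled so that $\|\mathbf 1\|=1$. Write $\omega_{ij}=(\omega_{ij}^{(1)},\dots,\omega_{ij}^{(K)})$. For $\rho\in(0,1]$, we minimize

$$F(\Omega)=\frac1K\sum_k\Big(\langle S^{(k)},\Omega^{(k)}\rangle-\log\det\Omega^{(k)}\Big)+\rho P(\Omega),\qquad P(\Omega)=\sum_{i\ne j}\|\omega_{ij}\|,\tag{1}$$

over $\Omega^{(1)},\dots,\Omega^{(K)}\succ0$. The choice $\|\cdot\|=|\cdot|_p$ gives the problem of Honorio et al. (2012) with unit task weights and regularization parameter $\rho K^{1/p'}$. This is the scaling in $K$ that their theorems prescribe.

The minimizer $\widehat\Omega$ exists and is unique (Lemma 2). We call $\Omega$ an *$\varepsilon$-solution* if $F(\Omega)\le F(\widehat\Omega)+\varepsilon N$. The same lemma shows that an $\varepsilon$-solution satisfies

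$$\frac1{KN}\sum_k\mathrm{KL}\Big(\mathcal N\big(0,(\widehat\Omega^{(k)})^{-1}\big)\,\Big\|\,\mathcal N\big(0,(\Omega^{(k)})^{-1}\big)\Big)\le\frac\varepsilon2 .\tag{2}$$

An algorithm *reads* one entry $S^{(k)}_{ij}$ at unit cost. Real arithmetic, elementary functions, and uniform or Gaussian sampling also have unit cost. We assume that the norm of a vector, given as $J$ values with their multiplicities, can be evaluated in time polynomial in $J$ and $\log K$. This clearly holds for $|\cdot|_p$. The notation $\widetilde O$ hides one fixed polynomial in $\log(NK)$, $1/\varepsilon$ and $1/\rho$. In particular, the hidden factor does not depend on $p$.

Let $\mathbf 1_n$ be a vector with $n$ ones and $K-n$ zeros. For $s\in(0,1]$, define

$$\varphi(n)=\frac{n}{K\|\mathbf 1_n\|},\qquad \kappa(s)=\min\{n\ge1:\varphi(n)\ge s\},\qquad L(s)=\frac K{\kappa(s)}.\tag{3}$$

Since $\varphi(K)=1$, we have $1\le L(s)\le K$. We call $L(s)$ the *effective number of tasks*.

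To interpret it, consider two variables that are perfectly correlated in $n$ tasks and uncorrelated in the others. They are joined by an edge exactly when $\varphi(n)>\rho$. Thus $1/L(\rho)$ is, roughly, the smallest fraction of the tasks that can create an edge.

## 4 Complexity Analysis

Both bounds in this section are expressed through

$$Q(L)=LN^2+KN\min(L,N).$$

### 4.1 Sufficient Number of Operations

**Theorem 1.** *Let $\varepsilon,\rho\in(0,1]$ and $L=L(\varepsilon\rho/20)$. On every input, Algorithm 1 returns an $\varepsilon$-solution with probability at least $1-(NK)^{-2}$, in time $\widetilde O(Q(L))$. It has two stages.*

1. *The graph stage accesses $\widetilde O(L)$ random tasks and takes time $\widetilde O(LN^2)$. It selects $\widetilde O(N\min(L,N))$ pairs, which contain every edge of every output matrix.*
2. *The task stage treats each task separately, in time $\widetilde O(N\min(L,N))$. It reads only that task's diagonal and its entries on the selected pairs.*

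For fixed $L$, the cost of finding the shared graph depends only polylogarithmically on $K$.

### 4.2 Information-Theoretic Lower Bounds

The next two results count reads only, so they apply to algorithms with unlimited computation.

**Theorem 2.** *Let $\rho\le1/64$ and $L=L(64\rho)$. There is an absolute constant $c_0>0$ such that the following hold for every symmetric norm.*

1. *An algorithm that returns a $\frac1{100}$-solution with probability at least $2/3$ on every input makes at least $c_0Q(L)$ reads in the worst case.*
2. *For some input, the support union of every $\frac1{100}$-solution has at least $c_0N\min(L,N)$ edges.*

*Both statements hold even for correlation matrices with eigenvalues in $[1/2,3/2]$.*

At $\varepsilon=1/100$, Theorems 1 and 2 differ only by the factor hidden in $\widetilde O$ and by an absolute constant in the argument of $L(\cdot)$. The next result shows that the dependence on $1/\varepsilon$ cannot be made polylogarithmic.

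**Theorem 3.** *Let $\rho\le1/4$ and $\varepsilon\le10^{-4}/(NK^3)$. For every symmetric norm, an algorithm that returns an $\varepsilon$-solution with probability at least $2/3$ on every input makes at least $\frac K3\binom N2$ reads in the worst case.*

### 4.3 Comparison to the Single-Task Problem

For $|\cdot|_p$ we have $\varphi(n)=(n/K)^{1/p'}$. Hence $L(s)=K/\lceil Ks^{p'}\rceil$ for $p>1$, and $L(s)=K$ for $p=1$.

For the sparse-group norm $(1-a)|z|_1+a|z|_p$ with $0<a\le1$ (Danaher et al., 2014, for $p=2$), we have $\varphi(n)\le(n/K)^{1/p'}/a$. For the dirty norm $\min_{z=z'+z''}(|z'|_p+a|z''|_1)$ with $a\ge1$ (Jalali et al., 2010, for $p=\infty$), we have $\varphi(1)\ge1/a$. Table 2 lists the consequences.

| Penalty | $L(s)$ | Cost |
|---|---|---|
| separate tasks, $p=1$ | $K$ | $KN^2$ |
| $\ell_{1,p}$, $p>1$ | $\min(K,s^{-p'})$, within a factor 2 | $N^2+KN$ |
| sparse group, $p>1$ | at most $(as)^{-p'}$ | $N^2+KN$ |
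| dirty, with $a\rho\le1/64$ | $K$ for $s\le1/a$ | $KN^2$ |

*Table 2: Worst-case cost up to logarithmic factors, for fixed $p$, $a$, $\rho\le1/64$ and $\varepsilon\le1/100$.*

The bounds also determine the role of $p$. At $\varepsilon=1/100$ and for large $K$ and $N$, the cost of the $\ell_{1,p}$ problem is $\rho^{-p'-O(1)}(N^2+KN)$, up to logarithms and factors that depend only on $p$.

If each task is given as $M$ samples, a read costs $O(M)$. For unit variances, Theorem 1 of Honorio et al. (2012) prescribes $\rho\ge M^{-1/2}$. At accuracy $\varepsilon=1/M$, our running time is then $M^{O(p')}(N^2+KN)$, up to logarithms. When $M$ is polylogarithmic, $p>1$ is fixed and $K\ge N$, this is nearly linear in the size of the raw data.

## 5 Task Sampling Method

We fix the parameters

$$\delta=\frac{\varepsilon\rho}{20},\quad L=L(\delta),\quad R=\frac N\rho,\quad T=\Big\lceil\frac{100\log(2NK)}{\delta^2}\Big\rceil,\quad \mu=\frac{18}\delta .$$

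"With high probability" means with failure probability at most $(NK/\delta)^{-C}$, for a sufficiently large absolute constant $C$.

The method runs for $T$ rounds. Each round proposes sparse off-diagonal parts for all tasks. The *diagonal step* completes a proposal to a precision matrix, and produces a covariance matrix that certifies the quality of the completion.

**Theorem 4.** *Let $S$ be an input matrix. Let $Y$ be symmetric, with zero diagonal, $n$ nonzero entries and $\|Y\|_1\le RK$. In time $\widetilde O(N+n)$, reading only the diagonal of $S$, one can compute $\Omega$ and $V\in\mathbb R^{N\times\widetilde O(1)}$ such that the following holds with high probability. The matrix $\Omega\succ0$ agrees with $Y$ off the diagonal, and there is $\Sigma\succ0$ with $\Sigma_{ii}\le S_{ii}$ for all $i$, $\|VV^{\rm T}-\Sigma\|_\infty\le\delta$, and*

$$\langle S,\Omega\rangle-\log\det\Omega\le N+\log\det\Sigma-\langle\Sigma-S,Y\rangle+\delta(N+\|Y\|_1).\tag{4}$$

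Let $V_t^{(k)}$ be the factor obtained for task $k$ in round $t$. Let $g_{e,t}^{(k)}$ be entry $e$ of $V_t^{(k)}V_t^{(k){\rm T}}-S^{(k)}$, rounded to the nearest multiple of $\delta$. Put $u_{e,t}=\sum_{s<t}g_{e,s}\in\mathbb R^K$. These residuals are evaluated only when needed.

The *off-diagonal step* decides how the weight of a pair is distributed over the tasks. Let

$$\mathcal B=\{z:\|z\|\le1,\ |z|_\infty\le L\},\qquad \chi(x)=(1+|x|)\log(1+|x|)-|x|.$$

The ideal choice is

$$z^*(u)=\arg\max_{z\in\mathcal B}\Psi_u(z),\qquad\Psi_u(z)=[z,u]-\frac\mu K\sum_k\chi(z_k).\tag{5}$$

This program couples all $K$ tasks. The next theorem replaces it by a short table, learned from a few tasks, which every task can apply by itself.

**Theorem 5.** *Let $u$ have entries in $\delta\mathbb Z\cap[-3T,3T]$. From $\widetilde O(L)$ uniformly random entries of $u$, one can compute in time $\widetilde O(L)$ a table $\psi$ of size $\widetilde O(1)$ with the following property. With high probability, $z=(\psi(u_1),\dots,\psi(u_K))$ lies in $\mathcal B$ and satisfies $|z-z^*(u)|_1\le\delta$.*

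Write $\psi_{e,t}$ for the table obtained from $u_{e,t}$, and $z_{e,t}$ for the resulting vector. Pairs are selected by exponential weights. We add a null label $0$, with $z_{0,t}=0$, $E_0=0$ and gain zero. Given sampled labels $e_1,\dots,e_m$, the proposal is

$$Y_t^{(k)}=\frac Rm\sum_{l=1}^m z^{(k)}_{e_l,t}E_{e_l}.\tag{6}$$

> **Algorithm 1: Task sampling for multi-task structure learning**
>
> *Subroutine* Advance$(k,t)$. For each round $s\le t$ not yet processed for task $k$, in increasing order, form $Y_s^{(k)}$ from the record by (6). Apply Theorem 4, and store $\Omega_s^{(k)}$ and $V_s^{(k)}$.
>
> *Graph stage.* For $t=1,\dots,T$:
>
> 1. Draw $\widetilde O(L)$ tasks and advance them to round $t-1$. Use them to compute $\psi_{e,t}$ for every $e\in\mathcal E$.
> 2. Draw $m=\widetilde O(LN)$ independent labels from $\pi_{e,t}\propto\exp(\frac\delta{25}\sum_{s<t}\widehat\gamma_{e,s})$, where $e\in\mathcal E\cup\{0\}$. Record the distinct pairs, their multiplicities and their tables.
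> 3. Draw $\widetilde O(L)$ fresh tasks and advance them to round $t$. For every $e\in\mathcal E$, let $\widehat\gamma_{e,t}$ be the mean of $z^{(k)}_{e,t}g^{(k)}_{e,t}-\rho$ over these tasks. Set $\widehat\gamma_{0,t}=0$.
>
> *Task stage.* For each $k$, call Advance$(k,T)$ and output $\frac1T\sum_t\Omega_t^{(k)}$.

Tasks are drawn uniformly and with replacement. A run that exceeds its time bound is stopped and counted as a failure.

## 6 Concluding Remarks

The cost of multi-task structure learning is governed by how small a fraction of the tasks can create an edge. The $\ell_{1,p}$ penalty with $p>1$ keeps this fraction bounded below, and the cost falls from $KN^2$ to $N^2+KN$. A penalty that lets a single task create an edge cheaply forfeits this saving.

The result has three limits. The hidden polynomial has high degree, and we make no experimental claim. The guarantee concerns the objective and the divergence (2), so the selected graph need not equal the support union of $\widehat\Omega$. Finally, the lower bounds concern access to covariance entries, and do not exclude faster methods that exploit raw samples when $M$ is much smaller than $N$.

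## Appendix A. Detailed Proofs

We use five standard results.

- **(F1) Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $n$ experts, rate $\lambda$ and gains in an interval of length $w$, the regret over $T$ rounds is at most $\lambda^{-1}\log n+\lambda w^2T/8$, for every sequence of gains.
- **(F2) Regularized leader** (Shalev-Shwartz, 2012, Theorem 2.11). Let a regularizer be $\sigma$-strongly convex with respect to some norm on a convex set, with values in $[0,\Delta]$. For every sequence of linear gains that are $H$-Lipschitz in that norm, the regret is at most $\Delta+TH^2/\sigma$.
- **(F3) Bernstein's inequality.** If $|X|\le b$ and $\mathbb EX^2\le v$, the mean of $m$ independent copies is within $\sqrt{2v\tau/m}+2b\tau/m$ of $\mathbb EX$ with probability at least $1-2e^{-\tau}$.
- **(F4) Grothendieck's inequality** (see Alon and Naor, 2006). If $\Sigma\succeq0$ has diagonal at most $1$, then $|\langle A,\Sigma\rangle|\le2\max_{x,y\in\{\pm1\}^N}x^{\rm T}Ay$.
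- **(F5) Ellipsoid method** (Grötschel et al., 1988, Theorem 4.3.13). Let a convex set lie between $[-1,1]^J$ and $[-L,L]^J$. An $H$-Lipschitz concave function can be maximized over it to accuracy $\zeta$ with $\mathrm{poly}(J,\log(2+LH/\zeta))$ operations, membership tests and function evaluations.

### A.1 Proof of Theorem 1

We begin with three lemmas. Theorems 4 and 5 are proved independently in A.4 and A.5.

**Lemma 1.** *The norm is nondecreasing in each $|z_k|$, and $|z|_1\le\|z\|\le|z|_\infty$. The function $\varphi$ is nondecreasing. If $\|z\|\le1$, there is $z'\in\mathcal B$ with $|z-z'|_1\le\delta$.*

*Proof.* Monotonicity of the norm follows from convexity and sign invariance, and it gives $\|z\|\le|z|_\infty$.

Let $A$ be a nonempty set of tasks. Restrict $(|z_k|)_k$ to $A$ and average over the permutations of $A$. Neither operation increases the norm, so

$$\frac1K\sum_{k\in A}|z_k|\le\varphi(|A|)\,\|z\|.\tag{7}$$

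Taking $|A|=K$ gives $|z|_1\le\|z\|$. Taking $z=\mathbf 1_n$ and a set $A$ of size $n+1$ containing its support gives $\varphi(n)\le\varphi(n+1)$.

If $\|z\|\le1$, the set $A=\{k:|z_k|>L\}$ has fewer than $K/L=\kappa(\delta)$ elements. Let $z'$ be $z$ with these coordinates set to zero, and apply (7). ∎

**Lemma 2.** *The minimizer $\widehat\Omega$ exists and is unique, $P(\widehat\Omega)\le R$, and (2) holds.*

*Proof.* Let $S_\rho^{(k)}\succ0$ be $S^{(k)}$ with its off-diagonal entries multiplied by $1-\rho$. By Lemma 1 and $|S_{ij}^{(k)}|\le1$,

$$F(\Omega)\ge\frac1K\sum_k\big(\langle S_\rho^{(k)},\Omega^{(k)}\rangle-\log\det\Omega^{(k)}\big).$$

Hence the strictly convex function $F$ has compact sublevel sets.

The derivative of $F(t\widehat\Omega)$ vanishes at $t=1$. This gives $\frac1K\sum_k\langle S^{(k)},\widehat\Omega^{(k)}\rangle+\rho P(\widehat\Omega)=N$, so $P(\widehat\Omega)\le R$.

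By first-order optimality, $F(\Omega)-F(\widehat\Omega)$ is at least the Bregman divergence of the smooth part of $F$. That divergence equals twice the average over tasks of the KL divergences in (2). ∎

**Lemma 3.** *Fix $z_e\in\mathcal B$ for $e\in\mathcal E$, and a distribution $\pi$ on $\mathcal E\cup\{0\}$. Draw $m=\widetilde O(LN)$ labels from $\pi$, and put*

$$A^{(k)}=\frac1m\sum_lz_{e_l}^{(k)}E_{e_l}-\sum_e\pi_ez_e^{(k)}E_e .$$

*With high probability, the fraction of non-null labels is at most $1-\pi_0+\delta$, and*

$$\frac1K\sum_k\ \max_{\Sigma\succeq0,\ \Sigma_{ii}\le1}|\langle A^{(k)},\Sigma\rangle|\le\frac\delta2 .$$

*Proof.* Let $b_k=\sum_e\pi_e|z_e^{(k)}|$. By Lemma 1, the average of the $b_k$ is at most $1$. For sign vectors $x,y$, the variable $z_{e_l}^{(k)}x^{\rm T}E_{e_l}y$ is bounded by $L$ and has second moment at most $Lb_k$.

Apply (F3) with $\tau=2N+O(\log(NK/\delta))$, and take a union bound over the $K4^N$ triples $(k,x,y)$. By (F4) and concavity of the square root, the average in question is at most $2\sqrt{2L\tau/m}+4L\tau/m$. This is at most $\delta/2$ for $m=\lceil200L\tau/\delta^2\rceil$. The claim about non-null labels is another application of (F3). ∎

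*Proof of Theorem 1.* The argument has four parts.

*Part I: the good event.* Give each task its own random string for each round. The output is then the same as if all tasks were advanced together in every round. We analyze that execution, in which each new draw is independent of the past.

Suppose that all earlier steps have succeeded. Put $G_t^{(k)}=\Sigma_t^{(k)}-S^{(k)}$, where $\Sigma_t^{(k)}$ comes from Theorem 4. Its entries are at most $2$ in absolute value. Therefore

$$|g_{e,t}-G_{e,t}|_\infty\le2\delta,\qquad|g_{e,t}|_\infty\le3.$$

In particular, Theorem 5 applies in each round. Theorem 4 applies because $\|Y_t^{(k)}\|_1\le RL\le RK$.

Define $\gamma_{e,t}=[z_{e,t},g_{e,t}]-\rho$ and $\gamma_{0,t}=0$. For a uniformly random task $k$, the product $z^{(k)}_{e,t}g^{(k)}_{e,t}$ is bounded by $3L$ and has second moment at most $9L$. By (F3), $\widetilde O(L)$ tasks give $|\widehat\gamma_{e,t}-\gamma_{e,t}|\le\delta$ with high probability.

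These estimates, together with the uses of Theorems 4 and 5 and of Lemma 3, form $O(T(N^2+K))$ events. They all succeed with probability at least $1-(NK)^{-2}$, and we assume so below.

*Part II: reduction to regret.* Let $\widehat Y$ be the off-diagonal part of $\widehat\Omega$. For positive definite matrices, $\langle\Sigma,\Omega\rangle-\log\det\Omega\ge N+\log\det\Sigma$. The diagonal of $\Sigma_t^{(k)}$ is at most that of $S^{(k)}$, so

$$\langle S^{(k)},\widehat\Omega^{(k)}\rangle-\log\det\widehat\Omega^{(k)}\ge N+\log\det\Sigma_t^{(k)}-\langle G_t^{(k)},\widehat Y^{(k)}\rangle .$$

Put $U_t(Y)=\frac1K\sum_k\langle G_t^{(k)},Y^{(k)}\rangle-\rho P(Y)$. Subtract the last display from (4) and average over $k$. Since $N\le R$ and $\frac1K\sum_k\|Y_t^{(k)}\|_1\le P(Y_t)\le R$, we obtain

$$F(\Omega_t)-F(\widehat\Omega)\le U_t(\widehat Y)-U_t(Y_t)+2\delta R.\tag{8}$$

Lemma 3 is uniform in $\Sigma$. It therefore applies to $\Sigma_t^{(k)}$, even though this matrix depends on the sampled labels, and also to $S^{(k)}$. Replacing $Y_t$ by its mean in the linear term of $U_t$ costs at most $\delta R$. Replacing $G$ by $g$ costs at most $2\delta R$. Moreover, $P(Y_t)\le R(1-\pi_{0,t}+\delta)$. Hence

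$$U_t(Y_t)\ge R\sum_e\pi_{e,t}\gamma_{e,t}-4\delta R.\tag{9}$$

*Part III: the regret.* On $\mathcal B$, the regularizer $\frac\mu K\sum_k\chi(z_k)$ lies between $0$ and $\mu\log(1+L)\le\delta T$. We have $\chi''(x)=1/(1+|x|)$, and the Cauchy–Schwarz inequality gives

$$\frac1K\sum_k\frac{v_k^2}{1+|z_k|}\ge\frac{|v|_1^2}{1+|z|_1}\ge\frac{|v|_1^2}2 .$$

So the regularizer is $\mu/2$-strongly convex with respect to $|\cdot|_1$. By (F2), the sequence $z^*(u_{e,t})$ has regret at most $\delta T+18T/\mu=2\delta T$ against $\mathcal B$.

Using $z_{e,t}$ instead adds $3\delta T$, by Theorem 5. Enlarging $\mathcal B$ to the unit ball adds $3\delta T$, by Lemma 1. Replacing $g$ by $G$ for the comparator adds $2\delta T$. Thus, for every pair $e$ and every $z$ with $\|z\|\le1$,

$$\sum_t\big([z,G_{e,t}]-\rho\big)\le\sum_t\gamma_{e,t}+10\delta T .$$

For each $e$ with $\widehat\omega_e\ne0$, take $z=\widehat\omega_e/\|\widehat\omega_e\|$ and multiply by $2\|\widehat\omega_e\|$. These multipliers sum to $P(\widehat\Omega)\le R$. Since the null label has gain zero,

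$$\sum_tU_t(\widehat Y)\le R\Big(\max_{e\in\mathcal E\cup\{0\}}\sum_t\gamma_{e,t}+10\delta T\Big).\tag{10}$$

There are at most $N^2$ labels, and the estimated gains lie in $[-5,5]$. By (F1), the regret for the estimated gains is at most $50\delta^{-1}\log N+\delta T/2\le\delta T$. Therefore

$$\max_e\sum_t\gamma_{e,t}\le\sum_t\sum_e\pi_{e,t}\gamma_{e,t}+3\delta T.\tag{11}$$

By (8)–(11), the average of $F(\Omega_t)-F(\widehat\Omega)$ over $t$ is at most $19\delta R\le\varepsilon N$. By convexity, the output is an $\varepsilon$-solution.

*Part IV: the running time.* The value $L$ is found by binary search, since $\varphi$ is monotone. The record contains at most $\min(Tm,N^2)$ distinct pairs.

One residual costs one read and one scalar product of length $\widetilde O(1)$. By Theorem 4, advancing a task through all rounds therefore costs $\widetilde O(N\min(L,N))$.

The graph stage advances $\widetilde O(L)$ tasks, spends $\widetilde O(L)$ operations on each pair, and draws $Tm$ labels. Its cost is $\widetilde O(LN^2)$. ∎

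### A.2 Proof of Theorem 2

*Part I: the ensemble.* Choose positive integers $c\le K$ and $b\le N/2$ with $\min(c,b)\le L$. Form $c$ groups of $\lfloor K/c\rfloor$ tasks. They cover $K'\ge K/2$ tasks. Form $\lfloor N/(2b)\rfloor$ blocks, each with $b$ left nodes and $b$ right nodes. They cover $N'\ge N/2$ nodes.

For each group and each block, independently draw a uniform perfect matching between the left and right nodes. For each group and each node pair, draw an independent uniform sign.

All matrices $S^{(k)}$ have unit diagonal. A task has entry $\pm1/2$, with the drawn sign, on each pair matched in its group. All remaining entries are zero. The eigenvalues then lie in $[1/2,3/2]$.

A *hidden item* consists of a group and a pair matched in that group. There are $H=cN'/2$ hidden items. The average number of matched pairs per task is $\bar n=K'N'/(2K)$, so $\bar n\ge N'/4\ge N/8$.

*Part II: the optimal value.* Put $s=64\rho$. By (3), $\|\mathbf 1_{\kappa(s)}\|\le1/(Ls)$. Splitting $n$ tasks into sets of size at most $\kappa(s)$ gives

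$$\|\mathbf 1_n\|\le\frac1s\Big(\frac nK+\frac1L\Big).$$

At most $\min(c,b)N'/2\le2L\bar n$ pairs are matched in some task. The nonzero off-diagonal entries of $(S^{(k)})^{-1}$ lie on the matched pairs and have magnitude $2/3$. Hence $\rho P(S^{-1})\le\frac43\rho\cdot3\bar n/s=\bar n/16$, and

$$F(\widehat\Omega)\le N-\bar n\log\tfrac43+\bar n/16 .$$

Suppose that $\bar S$ keeps at most $H/2$ hidden items and sets the others to zero. Let $\bar F$ be its objective. For every $\Omega$,

$$\bar F(\Omega)\ge N+\frac1K\sum_k\log\det\bar S^{(k)}\ge N-\frac{\bar n}2\log\tfrac43>F(\widehat\Omega)+\frac N{100}.\tag{12}$$

The last step uses $\frac18(\frac12\log\frac43-\frac1{16})>\frac1{100}$.

*Part III: few items are found.* Fix the coins of an algorithm that makes at most $q$ reads. An item is *found* if its entry is read in some task of its group. Let $h=\lceil H/2\rceil$, and condition on all the signs.

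The positions of the first $h$ reads that find a new item determine the run up to the last of them. They therefore determine $h$ specific items. A matching contains $i$ specified pairs with probability at most $(b-i)!/b!\le(\mathrm e/b)^i$. Hence

$$\mathbb P[\text{at least }h\text{ items are found}]\le\binom qh\Big(\frac{\mathrm e}b\Big)^h\le\Big(\frac{\mathrm e^2q}{hb}\Big)^h .$$

This is at most $1/4$ if $q\le cbN/(32\mathrm e^2)$.

*Part IV: conclusion.* Let $\bar S$ keep exactly the found items, and let $\Omega$ be the output. Flipping the signs of all items that were not found is a measure-preserving involution. It leaves the run unchanged and negates $F(\Omega)-\bar F(\Omega)$.

So, with probability at least $3/8$, fewer than $H/2$ items are found and $F(\Omega)\ge\bar F(\Omega)$. By (12), the algorithm then fails. Averaging over the coins shows that success probability $2/3$ requires $q>cbN/(32\mathrm e^2)$.

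The choice $(c,b)=(\lfloor L\rfloor,\lfloor N/2\rfloor)$ gives a bound of order $LN^2$. The choice $(c,b)=(K,\min(\lfloor L\rfloor,\lfloor N/2\rfloor))$ gives order $KN\min(L,N)$. This proves the first claim.

For the second claim, take $c=b=\min(\lfloor L\rfloor,\lfloor N/2\rfloor)$. In every block, give the groups the $b$ disjoint cyclic matchings. Then the $H$ hidden items occupy distinct pairs.

Suppose that the support union of $\Omega$ has at most $H/2$ edges, and let $\bar S$ keep the items on those edges. Then $F(\Omega)=\bar F(\Omega)$, and (12) shows that $\Omega$ is not a $\frac1{100}$-solution. ∎

### A.3 Proof of Theorem 3

Let every $S^{(k)}$ have unit diagonal and off-diagonal entries $1/2$. Let $\Sigma$ have unit diagonal and off-diagonal entries $1/2-\rho$. Then $\Sigma\succeq I/2$, and $\Sigma^{-1}$ has negative off-diagonal entries. Since $\|z\|\ge-[z,\mathbf 1]$,

$$F(\Omega)\ge\frac1K\sum_k\big(\langle\Sigma,\Omega^{(k)}\rangle-\log\det\Omega^{(k)}\big).$$

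Equality holds when all tasks share one matrix with nonpositive off-diagonal entries. Hence $\widehat\Omega^{(k)}=\Sigma^{-1}$ for all $k$.

For an $\varepsilon$-solution, every eigenvalue $x$ of $\Sigma\Omega^{(k)}$ satisfies $x-1-\log x\le\varepsilon NK\le10^{-4}$. This implies $|x-1|\le2\sqrt{\varepsilon NK}$. Since $\|\Sigma^{-1}\|_2\le2$, it follows that

$$\|\Omega^{(k)}-\Sigma^{-1}\|_\infty\le4\sqrt{\varepsilon NK}\le\frac1{25K}.\tag{13}$$

Now raise the entry of one pair $e$ in one task $k$ to $3/4$. The input remains positive definite, and its objective is $F'=F+\omega_e^{(k)}/(2K)$.

Lower entry $e$ of $\widehat\Omega$ by $t=1/(10K)$ in every task. This increases $F$ by $\sum_\pm(y_\pm-\log(1+y_\pm))$, where $y_\pm=-t(\frac12-\rho\pm1)$. The increase is at most $y_+^2+y_-^2\le\frac52t^2$. Therefore

$$\min F'\le F'(\widehat\Omega)-\frac t{2K}+\frac52t^2=F'(\widehat\Omega)-\frac1{40K^2}.$$

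By (13), every $\varepsilon$-solution for $F$ satisfies $F'(\Omega)\ge F'(\widehat\Omega)-1/(50K^2)>\min F'+\varepsilon N$. So the two inputs have no common $\varepsilon$-solution.

The runs on the two inputs coincide until the altered entry is read. On the first input, that entry must therefore be read with probability at least $1/3$. Summing over $k$ and $e$ proves the claim. ∎

### A.4 Proof of Theorem 4

Let $D_S=\mathrm{diag}(\sqrt{S_{ii}})$. We may solve the problem for $D_SYD_S$ with unit variances, and return $D_S^{-1}\Omega D_S^{-1}$ and $D_SV$, with certificate $D_S\Sigma D_S$. This substitution increases neither $\|Y\|_1$ nor the entrywise error.

It thus suffices to obtain $\Sigma_{ii}\le1$, the stated factor $V$, and

$$\operatorname{tr}\Omega-\log\det\Omega-\log\det\Sigma+\langle\Sigma,Y\rangle-N\le\delta W,\qquad W=N+\|Y\|_1.\tag{14}$$

*Part I: a stronger barrier.* Let $d_i=1+\sum_j|Y_{ij}|$, $D=\mathrm{diag}(d)$ and $B=D^{-1/2}YD^{-1/2}$. Then $\sum_id_i=W$. Also $\|B\|_2\le1$, because $D\pm Y\succeq0$.

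Put $\eta=\delta/6$, and choose an integer $r=O(\log(W/\eta))$ with $2^r\ge\max(5W,r/\eta)$. For $x\in[0,3]^N$ such that $A=B+\mathrm{diag}(x)\succ0$, define

$$\Phi(x)=d^{\rm T}x-\log\det(A/4)+\eta^r\operatorname{tr}A^{-r},\qquad X=A^{-1}+r\eta^rA^{-r-1}.$$

The gradient $\nabla$ of $\Phi$ has entries $\nabla_i=d_i-X_{ii}$. Since $A\preceq4I$, all three terms of $\Phi$ are nonnegative.

Call $x$ *safe* if $A\succ0$ and $\Phi(x)\le5W$. The point $(3,\dots,3)$ is safe. At any safe point, $\eta^r\operatorname{tr}A^{-r}\le5W\le2^r$. Consequently

$$A\succeq\frac\eta2I,\qquad\operatorname{tr}X\le\frac2\eta(N+5rW)\le\frac{12rW}\eta.\tag{15}$$

*Part II: sketching $X$.* Put $\xi=\eta^2/(36r)$. For $s>0$, the expansion of $a^{-s}$ in powers of $1-a/4$ has nonnegative coefficients. Use $1-a/4\le(1-a/8)^2$ to compare its tail with the expansion of $(a/2)^{-s}$. On $[\eta/2,4]$, truncation at degree $h$ then has relative error at most $2^s\exp(-h\eta/16)$.

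Taking $s=1/2$ and $s=(r+1)/2$, we obtain polynomials $f_1,f_2$ of degree $\widetilde O(1)$ such that, at every safe point,

$$(1-\xi/2)X\preceq X':=f_1(A)^2+f_2(A)^2\preceq X .$$

In particular, $|X'_{ij}-X_{ij}|\le\frac\xi2\sqrt{X_{ii}X_{jj}}$.

For independent standard Gaussian vectors $w,w'$, the vector $f_1(A)w+f_2(A)w'$ has covariance $X'$ and costs $\widetilde O(N+n)$ to compute. Let $ZZ^{\rm T}$ be the empirical second moment of $\widetilde O(1)$ such vectors. Entrywise concentration of Gaussian sample covariances (Ravikumar et al., 2011, Lemma 1, applied to standardized coordinates) gives, with high probability,

$$|(ZZ^{\rm T})_{ij}-X_{ij}|\le\xi\sqrt{X_{ii}X_{jj}}\quad\text{for all }i,j.\tag{16}$$

By (15), the estimate $\widehat\nabla_i=d_i-(ZZ^{\rm T})_{ii}$ satisfies $\sum_i|\widehat\nabla_i-\nabla_i|\le\eta W/3$. So it evaluates $\nabla^{\rm T}(x-x')$ within $\eta W$, for every $x'\in[0,3]^N$.

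*Part III: conditional gradient steps.* Start at $(3,\dots,3)$. At the current point, draw a fresh sketch, and let $x'$ minimize $\widehat\nabla^{\rm T}x'$ over the box. Stop if $\widehat\nabla^{\rm T}(x-x')\le2\eta W$. Otherwise $\nabla^{\rm T}(x-x')\ge\eta W$, and we move to $x+\theta(x'-x)$, where $\theta=\eta^3/(4000r^2)$.

This move changes $A$ by a matrix $H$ with $\|H\|_2\le3\theta\le\eta/(4r)$. By Weyl's inequality, each eigenvalue retains at least a fraction $1-1/(2r)$ of its value along the segment. Thus $A_s=A+sH$ satisfies $A_s\succeq\frac\eta4I$ and $\eta^r\operatorname{tr}A_s^{-r}\le10W$ for $s\in[0,1]$.

The second derivative of $\Phi$ along the segment is

$$\operatorname{tr}(A_s^{-1}HA_s^{-1}H)+r\eta^r\sum_{j=1}^{r+1}\operatorname{tr}\big(A_s^{-j}HA_s^{-(r+2-j)}H\big).$$

By Hölder's inequality for Schatten norms, this is at most

$$\|H\|_2^2\big(\operatorname{tr}A_s^{-2}+r(r+1)\eta^r\operatorname{tr}A_s^{-r-2}\big)\le9\theta^2\cdot\frac{16}{\eta^2}\cdot21r^2W\le\theta\eta W .$$

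So each move lowers $\Phi$ by at least $\theta\eta W/2$, and the iterates remain safe. There are at most $10/(\theta\eta)=\widetilde O(1)$ moves. All sketches therefore succeed with high probability.

*Part IV: the certificate.* At the final point, $\nabla^{\rm T}(x-x'')\le3\eta W$ for every $x''$ in the box. Take $x''_i=3$ where $\nabla_i<0$, and $x_i''=0$ elsewhere. With $v=\sum_i(X_{ii}-d_i)_+$, this gives

$$\nabla^{\rm T}x\le3\eta W-3v.\tag{17}$$

Define

$$t_i=\max(1,X_{ii}/d_i),\qquad\Omega=D^{1/2}AD^{1/2},\qquad\Sigma_{ij}=\frac{X_{ij}}{\sqrt{d_it_id_jt_j}} .$$

Both matrices are positive definite, $\Omega$ has off-diagonal part $Y$, and $\Sigma_{ii}\le1$. Note that $v=\sum_id_i(t_i-1)$. Since $X\succeq A^{-1}$,

$$-\log\det\Omega-\log\det\Sigma\le\sum_i\log t_i\le v .$$

Since $|\Sigma_{ij}|\le1$ and $\sqrt{t_it_j}\le(t_i+t_j)/2$,

$$\langle\Sigma,Y\rangle-\langle B,X\rangle=\sum_{ij}Y_{ij}\Sigma_{ij}\big(1-\sqrt{t_it_j}\big)\le v .$$

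Directly from the definitions,

$$\operatorname{tr}\Omega+\langle B,X\rangle-N=\nabla^{\rm T}x+r\eta^r\operatorname{tr}A^{-r}.$$

An eigenvalue $a\ge2\eta$ of $A$ contributes at most $r2^{-r}\le\eta$ to the last term. An eigenvalue $a<2\eta$ contributes at most $2\eta$ times the corresponding eigenvalue of $X$. Since $\operatorname{tr}X\le W+v$, that term is at most $3\eta W+2\eta v$.

Add the last three displays and use (17). The left side of (14) is at most $6\eta W-(1-2\eta)v\le\delta W$.

Finally, obtain $V$ by dividing row $i$ of $Z$ by the square root of $\max(d_i,(ZZ^{\rm T})_{ii})$. By (16), this maximum is within a factor $1\pm\xi$ of $d_it_i$. Hence $\|VV^{\rm T}-\Sigma\|_\infty\le2\xi/(1-\xi)\le\delta$. ∎

### A.5 Proof of Theorem 5

*Part I: the histogram.* Let $J=\widetilde O(1)$ be the number of points in $\delta\mathbb Z\cap[-3T,3T]$. In this proof, put

$$\xi=\frac\delta{8T},\qquad\beta=\frac\xi{JL},\qquad c=1-2\xi .$$

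Let $n_a=K\nu_a$ be the number of entries of $u$ equal to $a$, and let $\widehat\nu_a$ be the sample frequency of $a$. By (F3), $\widetilde O(L)$ samples give $|\widehat\nu_a-\nu_a|\le\frac\xi2\max(\nu_a,\beta)$ for all $a$, with high probability.

Call $a$ *heavy* if $\widehat\nu_a\ge\beta$. Every other value has $\nu_a\le2\beta$. A heavy value has $|\widehat\nu_a-\nu_a|\le\xi\widehat\nu_a$, so the known integer $n_a'=\lceil(1-\xi)K\widehat\nu_a\rceil$ satisfies

$$cn_a\le n_a'\le n_a.\tag{18}$$

*Part II: the table.* For each heavy $a$, fix $n'_a$ of the coordinates where $u_k=a$. Given a table $f$ on the heavy values, let $f^\circ\in\mathbb R^K$ equal $f(a)$ on those coordinates and zero elsewhere.

The algorithm does not know these coordinates. It does not need them, because $\|f^\circ\|$ and $\Psi_u(f^\circ)$ depend only on $f$ and on the numbers $n_a'$.

The set $\{f:f^\circ\in\mathcal B\}$ is convex, has dimension at most $J$, and lies between the cubes of radii $1$ and $L$. By (F5), we can find in it a maximizer $f$ of $\Psi_u(f^\circ)$, up to error $4T\xi$, in time $\widetilde O(1)$. Set $\psi=cf$ on the heavy values and $\psi=0$ on the others.

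*Part III: feasibility.* Average $f^\circ$ over the permutations that preserve $u$. The result lies in $\mathcal B$, and equals $f(a)n_a'/n_a$ on the whole level set of each heavy $a$. By (18), it dominates $z=\psi(u)$ coordinatewise in absolute value. Lemma 1 gives $z\in\mathcal B$.

*Part IV: accuracy.* By (18),

$$|z-f^\circ|_1=\frac1K\sum_{a\text{ heavy}}|f(a)|\big((1-c)n_a'+c(n_a-n_a')\big)\le2(1-c)|f^\circ|_1\le4\xi .$$

By strict concavity and symmetry, $z^*=z^*(u)$ is constant on the level sets of $u$. Let $f_*$ be its table on the heavy values. Then $f_*^\circ\in\mathcal B$, and

$$|z^*-f_*^\circ|_1\le(1-c)|z^*|_1+2\beta JL\le4\xi .$$

On $\mathcal B$, the function $\Psi_u$ is Lipschitz with respect to $|\cdot|_1$, with constant $3T+\mu\log(1+L)\le4T$. Comparing $z^*$, $f_*^\circ$, $f^\circ$ and $z$ in turn gives $\Psi_u(z^*)-\Psi_u(z)\le36T\xi$.

The regularizer in (5) is $\mu/2$-strongly convex, by the direct calculation at the start of Part III in A.1. Since $z^*$ is the maximizer over $\mathcal B$,

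$$\frac\mu4|z-z^*|_1^2\le36T\xi=\frac\mu4\delta^2 .$$

Hence $|z-z^*|_1\le\delta$. ∎
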